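# Per Cache versus Average Capacity in Dense Networks of Coded Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches form a planar Poisson process, each file is coded separately, and a client can use all caches within a fixed radius. We ask whether an average capacity constraint still beats a per cache constraint when the content of a cache may depend on the positions of the other caches. We assume Zipf popularities, caches whose size is a fixed whole number of files, and a catalog at least twice the mean capacity within reach. Let $x$ be the mean number of caches within reach. As $x\to\infty$, we determine the order of the normalized gap between the optimal miss probability and that of a single pooled cache. The gap is $\Theta(\sqrt{\log x/x})$ for identical allocations, $\Theta(x^{-3/5})$ for the best stationary placement under per cache constraints, and $\Theta(x^{-3/4})$ under the average constraint. The lower bounds hold for any number of chunks per file. The upper bounds assume at least $x^2$ chunks.

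## 1 Introduction

We study the caching model of Avrachenkov, Bai and Goseling [1]. Caches are located at the points of a Poisson process and hold coded chunks of files. A request is served if the caches within range together hold enough chunks of the requested file. Our aim is to find out how closely such a network can imitate one large cache, and how the answer depends on the capacity constraint.

Two constraints are compared in [1]. Under the per cache constraint all caches are given the same allocation. Under the average constraint, for single-chunk files, the caches choose their content independently at random, and the miss probability is much smaller. However, Błaszczyszyn and Giovanidis [2] showed that the same storage probabilities can be realized without exceeding the capacity of any cache. The gain therefore comes from allowing caches to differ. This leaves open whether the average constraint has an advantage of its own.

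To decide this, we optimize under both constraints over all stationary placements, including those that depend on the whole configuration of caches. Suppose that a client reaches $x$ caches and $M$ files' worth of storage on average. No placement beats a single cache holding the $M$ most popular files. We measure the excess miss probability in units of $Mp_M$, where $p_M$ is the popularity of file $M$. Take Zipf popularities, caches of a fixed whole number of files, a catalog of at least $2M$ files, and at least $x^2$ chunks per file. The optimal excess then has the following order as $x\to\infty$.

| Placement | Constraint | Excess |
|---|---|---|
| identical in all caches | per cache | $\sqrt{\log x/x}$ |
| any stationary placement | per cache | $x^{-3/5}$ |
| any stationary placement | average | $x^{-3/4}$ |

The first line is an elementary baseline, and the other two are our main results. They show that the average constraint reduces the excess by a factor of order $x^{3/20}$.

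The exponents have a geometric explanation. Storage is wasted whenever a client sees too few chunks of a file to decode it, or more than it needs. Under the average constraint, caches in sparse regions can store more, which evens out the supply up to a relative error $x^{-3/4}$. Under the per cache constraint, the supply is evened out by storing fewer coded chunks in crowded regions. Freeing a fraction $\varepsilon$ of the space reduces the error to $x^{-3/4}\varepsilon^{-1/2}$. We fill the freed space with whole copies of files of rank close to $M$, and it then costs only $\varepsilon^2$. Balancing the two terms gives $x^{-3/5}$. Most of the work lies in showing that no other placement does better.

Section 2 reviews related work and Section 3 defines the model. Section 4 treats per cache constraints, Section 5 treats the average constraint, and Section 6 discusses the results.

## 2 Related work

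Coding for caches in the plane was studied for one file in [3] and for a catalog in [1], where different deterministic placements in different caches are proposed as a direction for further work. On a given finite topology, coded placement has been optimized by convex programming in [4, 5], with objectives that give credit for partial files. Placement of whole files that depends on the topology is studied in [6, 7, 8]. The related problem of dominating a dense random geometric graph is solved to first order in [9]. We know of no earlier result on the order of the optimal gap to a pooled cache for location-dependent coded placement.

The exponent $3/4$ is familiar from discrepancy theory. Matoušek's theorem [10] gives an error $O(n^{-3/4})$ for unit discs when the $n$ points may be chosen. The lower bounds of Beck [11] and Montgomery [12] concern mean square error and use more than one radius, because the Fourier transform of a single disc has zeros. Here the points are random, and we need a lower bound for one radius, in $L^1$, against weights chosen after seeing the points. Improving a random sample by deleting or moving points has been studied for intervals and boxes in [13, 14, 15].

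Several known methods enter the proofs. Lemma 2 uses localized and offset Rademacher averages [16, 17]. Theorem 3 combines random sparsification in the spirit of Maurey [18] with the counting argument of sample compression [19]. Its use of a differential operator to isolate single points is related to Alexander's method [20].

## 3 Model and Notation

Let $\Phi$ be a Poisson process of density $\lambda$ in $\mathbb R^2$, viewed as a counting measure. We scale the connection radius to $1$, so that $x=\pi\lambda$. Let $B(u)$ be the closed unit disc centred at $u$, and put $B=B(0)$. Let $D_R$ be the closed disc of radius $R$ about the origin, and put $Q=[-\frac12,\frac12]^2$.

There are $L$ files of $N$ chunks each. File $i$ is requested with probability $p_i$. The cache capacity is $\kappa N$ chunks.

**Assumption 1.** Files are coded separately. A client recovers a file if and only if the caches within range hold at least $N$ coded chunks of it in total.

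**Assumption 2.** The integer $\kappa\ge1$ and the parameter $s>0$ are fixed, $p_i$ is proportional to $i^{-s}$, $M=\kappa x$ is an integer, and $L\ge 2M$.

Both assumptions are in force throughout. Positive constants $c,C$ may change from line to line and depend at most on $\kappa$ and $s$. All statements are for $x$ beyond a threshold with the same dependence.

A *placement* is a family of random measures $w_1,\dots,w_L$ carried by $\Phi$ such that the law of $(\Phi,w_1,\dots,w_L)$ is translation invariant. Cache $y$ stores $Nw_i(y)\in\{0,\dots,N\}$ chunks of file $i$. A client at $u$ sees the amount
$$F_i(u)=w_i(B(u))=(w_i*1_B)(u).$$
The miss probability and the normalized gap are
$$P_{\mathrm e}=\sum_{i=1}^Lp_i\,\mathbb P(F_i(0)<1),\qquad \Gamma=\frac{P_{\mathrm e}-\sum_{i>M}p_i}{Mp_M}.$$
If $s<1$ and $L=O(M)$, the factor $Mp_M$ is of order one.

The average constraint allows at most $\kappa\lambda$ files' worth of storage per unit area on average. Equivalently,
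$$\sum_{i=1}^L\mathbb EF_i(0)\le M.\tag{1}$$
The per cache constraint implies (1). Define the waste of file $i$ and the unused capacity by
$$\omega_i=\mathbb E\big[F_i(0)-1\{F_i(0)\ge1\}\big],\qquad \omega_0=M-\sum_{i=1}^L\mathbb EF_i(0).$$
Put $e_i=\mathbb P(F_i(0)<1)$ for $i\le M$ and $e_i=\mathbb P(F_i(0)\ge1)$ for $i>M$. Then
$$\mathbb E|F_i(0)-1|\le\omega_i+e_i\quad(i\le M),\qquad \mathbb EF_i(0)=\omega_i+e_i\quad(i>M).\tag{2}$$

**Lemma 1.** *Every placement satisfying (1) has*
$$M\Gamma=\sum_{i=1}^L\Big|\frac{p_i}{p_M}-1\Big|e_i+\sum_{i=0}^L\omega_i\ \ge 0.\tag{3}$$
*Moreover, some file $i\le M/2$ has $\omega_i+e_i\le C\Gamma$. If $\Gamma\le1$, then $\sum_ie_i\le CM\sqrt\Gamma+1$.*

*Proof.* Let $h_i=\mathbb P(F_i(0)\ge1)$. Then
$$P_{\mathrm e}-\sum_{i>M}p_i=\sum_{i\le M}p_i(1-h_i)-\sum_{i>M}p_ih_i=\sum_i|p_i-p_M|e_i+p_M\Big(M-\sum_ih_i\Big),$$
and $M-\sum_ih_i=\sum_{i\ge0}\omega_i$. This proves (3).

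Zipf popularities satisfy $|p_i/p_M-1|\ge c\min\{1,|i-M|/M\}$. Averaging over $i\le M/2$ gives the second claim. For the third, use $e_i\le1$ when $|i-M|\le M\sqrt\Gamma$, and use (3) for the other files. ∎

Fix a smooth radial probability density $\varphi$ that is positive exactly on the open unit disc. Put $\varphi_t(z)=t^{-2}\varphi(z/t)$ and
$$\psi_t=1_B-1_B*\varphi_t .$$
Then $|\psi_t|\le1$, and $\psi_t$ vanishes at distance more than $t$ from the unit circle. The Fourier transforms of $1_B$ and of arc length $\gamma$ on the unit circle obey the standard bounds
$$|\widehat{1_B}(\xi)|\le C|\xi|^{-3/2},\qquad|\hat\gamma(\xi)|\le C|\xi|^{-1/2}.\tag{4}$$

Besides textbook inequalities, we use four published results.

**(T1)** Any $d$ points in the plane can be given signs whose sum over every unit disc is at most $Cd^{1/4}$ in absolute value. This is the theorem of [10] for set systems with quadratic shatter function. By [21], real weights on $d$ points can therefore be rounded up or down to integers so that the weight of every unit disc changes by at most $Cd^{1/4}$.

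**(T2)** A class of functions *$t$-shatters* a finite set if there is a function $h$ such that, for each subset, some member of the class is at least $h+t$ on the subset and at most $h$ on the rest. Let $v(t)$ be the largest size of such a set. If the class takes values in $[0,b]$, its covering number at radius $t<b$ in $L^8$ of any probability measure has logarithm at most $Cv(ct)\log(2b/t)$. This is the $L^p$ form of the Mendelson–Vershynin theorem [22, 23].

**(T3)** Suppose that a class of functions bounded by $1$ has covering numbers at most $C\eta^{-4}$ in $L^2(Q)$ for $0<\eta<1$. Then the covering numbers of its convex hull have logarithm at most $C'\eta^{-4/3}$ [24, Theorem 2.6.9].

**(T4)** A convex $K$-Lipschitz function $f$ of independent uniform signs satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le C\exp(-ct^2/K^2)$ [25].

## 4 Individual Cache Capacity Constraints

### 4.1 Formulation of the optimization problems

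The first problem is that of [1]. The second allows the caches to differ.

**Problem 1.** Minimize $\Gamma$ over placements with $w_i(y)=n_i/N$ for all $y$, where the $n_i$ are fixed integers with $\sum_in_i\le\kappa N$.

**Problem 2.** Minimize $\Gamma$ over all placements with $\sum_iw_i(y)\le\kappa$ for every $y\in\Phi$.

Denote the infima by $\Gamma_{\rm id}$ and $\Gamma_{\rm cache}$.

**Theorem 1.** *For every $N$ we have $\Gamma_{\rm id}\ge c\sqrt{\log x/x}$. If $N\ge x^2$, then $\Gamma_{\rm id}\le C\sqrt{\log x/x}$.*

*Proof.* Take the file $i\le M/2$ given by Lemma 1. If $n_i=0$, then $e_i=1$. Otherwise a client needs $k=\lceil N/n_i\rceil$ caches. If $k\le x-\frac12\sqrt{x\log x}$, then $\omega_i\ge x/k-1\ge\frac12\sqrt{\log x/x}$. For larger $k$, the Berry–Esseen theorem gives $e_i\ge x^{-1/4}$. This proves the lower bound.

For the upper bound take $k=\lfloor x-\sqrt{2(s+1)x\log x}\rfloor$, so that $\mathbb P(\Phi(B)<k)\le x^{-s-1}$. Store $\lceil N/k\rceil$ chunks of as many of the most popular files as fit. At least $\kappa k-\kappa-1$ files fit. Since $\sum_{i\le M}p_i\le M^{s+1}p_M$, the numerator of $\Gamma$ is at most $Cp_M(1+\sqrt{x\log x})$. ∎

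### 4.2 Evening out the supply of chunks

We first show how evenly random points can be weighted when no weight may be much above the mean.

**Lemma 2.** *Let $y_1,\dots,y_n$ be independent and uniform in $Q$, and let $0<\varepsilon\le1$. Put*
$$\Delta=\min_\mu\ \sup_u\big|\mu(B(u))-|B(u)\cap Q|\big|,$$
*where $\mu$ ranges over probability measures on the sample with atoms at most $(1+\varepsilon)/n$. Then $\mathbb E\Delta\le Cn^{-3/4}\varepsilon^{-1/2}$ and $\mathbb P(\Delta>1/100)\le Ce^{-cn}$.*

*Proof.* The empirical measure $P_n$ is admissible, so the Vapnik–Chervonenkis inequality gives the tail bound.

Let $\mathcal G$ be the absolutely convex hull of the indicators of unit discs, restricted to $Q$. It contains the constants in $[-1,1]$, since $Q\subset B$. Let $\mathcal H=\{g^+:g\in2\mathcal G\}$. The minimax theorem gives
$$\Delta=\sup_{g\in\mathcal G}\Big(\int_Qg-\max_\mu\mu g\Big).$$
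The maximizing $\mu$ fills the points in decreasing order of $g$. If $\vartheta$ is the last value of $g$ that it uses, then $\mu g=\vartheta+(1+\varepsilon)P_n(g-\vartheta)^+$. Hence
$$\Delta\le\sup_{f\in\mathcal H}\Big(\int_Qf-(1+\varepsilon)P_nf\Big).$$
Introduce an independent copy $P_n'$, and write
$$P_n'-(1+\varepsilon)P_n=(1+\tfrac\varepsilon2)(P'_n-P_n)-\tfrac\varepsilon2(P'_n+P_n).$$
Swapping the two samples according to independent signs $\sigma_j$ yields $\mathbb E\Delta\le3\,\mathbb EY$, where
$$Y=\sup_{f\in\mathcal H}\Big(R_nf-\frac\varepsilon3P_nf\Big),\qquad R_nf=\frac1n\sum_j\sigma_jf(y_j).$$

Fix the sample and $\alpha>0$, and let $Z(\alpha)=\sup\{R_nf:f\in\mathcal H,\ P_nf\le\alpha\}$. Cut each such $f=g^+$ into slices,
$$f=\sum_{k\ge0}f_k,\qquad f_k=\min\{(f-(2^k-1)\alpha)^+,\,2^k\alpha\}.$$
Suppose that the $k$-th slices $t$-shatter $d$ points, and let $\chi$ be the signs from (T1) on these points. The slice $f_k$ is a nondecreasing $1$-Lipschitz function of $g$. So there are $g,g'\in2\mathcal G$ with $\chi\cdot(g-g')\ge t$ at all $d$ points. Summing gives $td\le Cd^{1/4}$, that is, $d\le Ct^{-4/3}$.

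By Markov's inequality, $f_k$ is nonzero on at most a fraction $2^{1-k}$ of the sample. By Hölder's inequality, the $L^2(P_n)$ distance between two $k$-th slices is then at most $C2^{-3k/8}$ times their $L^8(P_n)$ distance. Dudley's entropy bound and (T2) give
$$\Big(\mathbb E_\sigma\sup_f|R_nf_k|^2\Big)^{1/2}\le\frac{C2^{-3k/8}}{\sqrt n}\int_0^{2^k\alpha}t^{-2/3}\sqrt{\log\frac{2^{k+1}\alpha}{t}}\,dt\le\frac{C\alpha^{1/3}2^{-k/24}}{\sqrt n}.$$
Summing over $k$, we get $\mathbb EZ(\alpha)^2\le C\alpha^{2/3}/n$.

The class $\mathcal H$ is closed under multiplication by numbers in $[0,1]$. Hence $Z(\alpha)\le\varepsilon\alpha/3$ implies $Y\le\varepsilon\alpha/3$. Taking $\alpha=3t/\varepsilon$ gives
$$\mathbb P(Y>t)\le\min\{1,\,Cn^{-1}\varepsilon^{-2/3}t^{-4/3}\}.$$
Integration over $t$ completes the proof. ∎

We turn these weights into a placement. Let $0<\varepsilon\le1$ and $\frac12\le\beta\le1$. Tile the plane by a grid of half-open unit squares, with a uniform random shift independent of $\Phi$. In each nonempty square $S$ choose the minimizer $\mu_S$ of Lemma 2, by the same rule in every square, and let $\Delta_S$ be its error.

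Call $S$ *good* if $|\Phi(S)-\lambda|\le\lambda^{7/10}$ and $\Delta_S\le1/100$. A square fails to be good with probability at most $C\exp(-c\lambda^{2/5})$. Give each cache $y$ in a good square the space
$$a(y)=\beta\kappa\lambda\,\mu_S(y),\tag{5}$$
and put $a(y)=0$ elsewhere. In the *rounded version*, the values (5) are rounded to integers by (T1), separately in each square.

**Lemma 3.** *Let $N\ge x^2$. In either version, the files $i\le\beta M$ have a placement that uses at most $a(y)$ at each cache $y$ and satisfies*
$$\sum_{i\le\beta M}p_i\,\mathbb P(F_i(0)<1)\le CMp_M\,\lambda^{-3/4}\varepsilon^{-1/2}.$$

*Proof.* For each square $S$ put
$$M_S=\Big\lfloor\min\Big\{\beta M,\ \inf_{u:\,B(u)\cap S\ne\emptyset}\frac{a(B(u))}{1+\Phi(B(u))/N}\Big\}\Big\rfloor.$$
A cache $y\in S$ stores $\min\{N,\lfloor Na(y)/M_S\rfloor\}$ chunks of each file $i\le M_S$. Let $M_-$ and $M_+$ be the least and greatest $M_S$ among the squares meeting $B$. For $i\le M_-$, either some cache in $B$ holds $N$ chunks of file $i$, or
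$$F_i(0)\ge a(B)/M_+-\Phi(B)/N\ge1.$$

Suppose that all squares meeting $D_5$ are good, and let $\Delta^*$ be the largest of their errors. A unit disc meets at most nine squares, so
$$M_-\ge\beta M(1-3\Delta^*-C\lambda^{-3/4})\ge M/4.$$
The files missed then have total popularity at most $CMp_M(\Delta^*+\lambda^{-3/4})$. Lemma 2, applied conditionally on $\Phi(S)$, bounds the expectation of this quantity as required. The complementary event contributes at most $CM^{s+1}p_M\exp(-c\lambda^{2/5})$. ∎

### 4.3 Structure of efficient placements

Two facts limit what any placement can achieve. The first is that a file available almost everywhere in a region cannot have holes there without comparable waste.

**Lemma 4.** *There is $c_0>0$ with the following property. Let $w\ge0$ be a measure carried by a locally finite set, and let $F=w*1_B$. If $\int_{D_4}|F-1|\le c_0$, then*
$$\int_Q|F-1|\le CW,\qquad\text{where } W=\int_Q\big(F-1\{F\ge1\}\big).$$

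*Proof.* We take $c_0\le1/32$. Let $H=\{u\in Q:F(u)<\frac12\}$ and $\alpha=|H|\le1/16$. Outside $H$ we have $|F-1|\le F-1\{F\ge1\}$. It therefore suffices to prove $\alpha\le CW$, and we may assume $\alpha>0$. Note that $w(D_3)\le\pi^{-1}\int_{D_4}F\le17$.

We claim that, for small enough $c_0$ and $\rho_0$, every disc of radius $\rho_0$ centred in $D_2$ has mass at most $10^{-4}$. Otherwise weak compactness gives a finite measure $w^*$ on $D_3$, with an atom at some $y\in D_2$, such that $w^**1_B=1$ almost everywhere on $D_2$. The distributional gradient of $w^**1_B$ is $\int\nu_z\,dw^*(z)$, where $\nu_z$ is the inward normal times arc length on $\partial B(z)$. Distinct circles share at most two points, so the restriction of this gradient to $\partial B(y)$ is $w^*(\{y\})\nu_y$. This is nonzero in the interior of $D_2$, a contradiction.

Let $K\ge1$ be a large constant, and put
$$\rho=\frac{\sqrt\alpha}{400K},\qquad R(u)=\{y:\big||y-u|-1\big|\le\rho\}.$$
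Suppose that $u,u'\in Q$ are at distance $d\ge K\rho$. Use coordinates centred at their midpoint, with first axis along $u'-u$. A point of $R(u)\cap R(u')$ has first coordinate at most $2\rho/d\le2/K$ in absolute value. The square of its second coordinate is $1-d^2/4+O(1/K)$, and $1-d^2/4\ge\frac12$. For $K$ large in terms of $\rho_0$, the intersection is thus covered by two discs of radius $\rho_0$ centred in $D_2$. Its mass is at most $2\cdot10^{-4}$.

Call $u\in Q$ *steep* if $w(R(u))\ge\frac14$. One hundred steep points at mutual distances at least $K\rho$ would give
$$w(D_3)\ge25-\binom{100}{2}\,2\cdot10^{-4}>17.$$
So the steep points are covered by $99$ discs of radius $K\rho$.

One of the coordinate projections of $H$ has length at least $\sqrt\alpha$. By symmetry, assume that the horizontal chords of $Q$ meeting $H$ have heights of total measure at least $\sqrt\alpha$. Discard the chords containing a steep point, of measure at most $\sqrt\alpha/2$. Discard also those contained in $H$, of measure at most $\alpha\le\sqrt\alpha/4$.

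Each remaining chord contains an interval of length $\rho$ that meets both $H$ and its complement. Any two values of $F$ on this interval differ by less than $\frac14$, because none of its points is steep. Hence $\frac14<F<\frac34$ on it. It follows that $W\ge\frac{\sqrt\alpha}{4}\cdot\frac\rho4=c\alpha$. ∎

The second fact is that removing a small amount of mass cannot make a Poisson process very even.

**Lemma 5.** *There is $c>0$ such that, with probability tending to one, every finitely supported measure $b\ge0$ of mass at most $c\lambda^{7/10}$ and every $\vartheta\in\mathbb R$ satisfy*
$$\int_Q|(\Phi-b)*1_B-\vartheta|\ge c\lambda^{2/5}.$$

*Proof.* Put $t=\lambda^{-1/5}$ and $\|f\|_*=\int_{Q/2}|f*\varphi_t-f*\varphi_t*\varphi_t|$. This seminorm is at most $2\int_Q|f-\vartheta|$ for every $\vartheta$. We first show that, for some $c_1>0$ and every fixed $f\in L^1(Q)$,
$$\mathbb P\big(\|\Phi*1_B-f\|_*\le c_1\lambda^{2/5}\big)\le C\exp(-c_1\lambda^{2/5}).\tag{6}$$
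Let $\Phi'$ be an independent copy of $\Phi$. The square of the probability in (6) is at most
$$\mathbb P\big(\|(\Phi-\Phi')*1_B\|_*\le2c_1\lambda^{2/5}\big).$$
The measure $\Phi-\Phi'$ is a Poisson process $\Pi$ of density $2\lambda$ with independent signs. Take a grid of side $t/10$. Except with probability $C\exp(-c\lambda^{3/5})$, every cell meeting $D_3$ contains between half and twice its mean number of points of $\Pi$. Condition on such a $\Pi$. Only its points in $D_2$ affect the seminorm.

Let $\Psi=\psi_t*\varphi_t$. For $1+t\le|z|\le1+\frac32t$ we have $1_B*\varphi_t(z)=0$ and $1_B*\varphi_t*\varphi_t(z)\ge c$. Thus $\sum_{y\in\Pi}\Psi(u-y)^2\ge c\lambda t$ for all $u\in Q/2$. By Khintchine's inequality, the conditional mean of the seminorm is at least $c\sqrt{\lambda t}=c\lambda^{2/5}$.

By (4), $|\hat\psi_t(\xi)|\le C|\xi|^{-3/2}\min\{1,t^2|\xi|^2\}\le Ct^{3/2}$. For real weights $\zeta$ on $\Pi\cap D_2$, the Cauchy–Schwarz inequality and the cell counts give $\|\zeta*\varphi_t\|_2^2\le C\lambda\sum_y\zeta(y)^2$. Hence
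$$\|\zeta*1_B\|_*^2\le\|\zeta*\Psi\|_2^2\le C\lambda t^3\sum_y\zeta(y)^2 .$$
As a function of the signs, the seminorm is therefore convex with squared Lipschitz constant at most $C\lambda^{2/5}$. Now (T4) proves (6).

We have $\|1_{B(y)}-1_{B(y')}\|_2^2\le C|y-y'|$, so (T3) applies to the indicators of unit discs. This class includes the zero function on $Q$. Consequently the functions $b*1_B$, with $b$ of mass at most $c_2\lambda^{7/10}$, have a net in $L^2(Q)$ of radius $c_1\lambda^{2/5}/4$ and of size at most
$$\exp\big(C(c_2/c_1)^{4/3}\lambda^{2/5}\big).$$
If the integral in the lemma is below $c_1\lambda^{2/5}/4$, then the event in (6) occurs for some member of the net. For small $c_2$, a union bound finishes the proof. ∎

### 4.4 Order of the optimal solution

**Theorem 2.** *For every $N$ we have $\Gamma_{\rm cache}\ge cx^{-3/5}$. If $N\ge x^2$, then $\Gamma_{\rm cache}\le Cx^{-3/5}$.*

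*Proof.* For the upper bound, use the rounded version of Lemma 3 with $\varepsilon=\lambda^{-3/10}$ and $\beta=1-2\varepsilon$. The values (5) are at most $\kappa(1-2\varepsilon)(1+\varepsilon)/(1-\varepsilon)\le\kappa$. After rounding, cache $y$ therefore has room for $\kappa-a(y)$ whole files. A good square has at most $3\varepsilon\kappa\lambda+C\lambda^{1/4}\le2\varepsilon M$ such free slots.

Split the first $9\lceil2\varepsilon M\rceil$ files after $\beta M$ into nine equal lists. Assign the lists to the squares according to their grid coordinates modulo $3$. Fill the free slots of each good square with distinct files from its list. No unit disc meets two squares with the same list.

If the squares meeting $B$ are good, the client at the origin thus obtains $\kappa\Phi(B)-a(B)$ distinct additional files. By stationarity, $\mathbb Ea(B)\le\beta M+C\lambda^{1/4}$. The mean number of additional files is therefore at least $2\varepsilon M-C\lambda^{1/4}$, and each has popularity at least $(1-C\varepsilon)p_M$. On the other hand,
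$$\sum_{\beta M<i\le M}p_i\le(2\varepsilon M+1)(1+C\varepsilon)p_M.$$
Together with Lemma 3, this gives $\Gamma\le C(\varepsilon^2+\lambda^{-3/4}\varepsilon^{-1/2})\le C\lambda^{-3/5}$.

For the lower bound, take a feasible placement with $\Gamma\le1$. Let $w_0=\kappa\Phi-\sum_{i\ge1}w_i\ge0$ and $F_0=w_0*1_B$, so that $\mathbb EF_0(0)=\omega_0$. In a given realization, call the index $i$ *flat* if $1\le i\le M$ and $\int_{D_4}|F_i-1|\le c_0$. Put
$$b=\frac1\kappa\sum_{i\ge0\text{ not flat}}w_i|_{D_2},\qquad\vartheta=\frac{\#\{i\text{ flat}\}}{\kappa}.$$

We always have $\pi w_i(D_2)\le\int_{D_4}F_i$. If $1\le i\le M$ is not flat, the right side is at most $C\int_{D_4}|F_i-1|$. By (2) and Lemma 1,
$$\mathbb E\,b(D_2)\le C\Big(\sum_{i\ge0}\omega_i+\sum_{i\ge1}e_i\Big)\le C(\lambda\sqrt\Gamma+1).$$
On $Q$ we have $(\Phi-b)*1_B-\vartheta=\kappa^{-1}\sum_{i\text{ flat}}(F_i-1)$. By Lemma 4 and (3),
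$$\mathbb E\int_Q|(\Phi-b)*1_B-\vartheta|\le C\sum_i\omega_i\le C\lambda\Gamma.$$
If $\Gamma\le c\lambda^{-3/5}$ with $c$ small, Markov's inequality shows that the conclusion of Lemma 5 fails with probability at least $\frac12$. This is a contradiction. ∎

## 5 Average Capacity Constraints

**Problem 3.** Minimize $\Gamma$ over all placements satisfying (1).

Denote the infimum by $\Gamma_{\rm avg}$. The files no longer compete for space in individual caches, so the lower bound must come from a single file.

We argue by compression. If some weights made the supply of a file too even, then a small sample of the caches would reveal the positions of many other caches to high precision. For independent points this is unlikely.

### 5.1 An operator that locates caches

Put $\ell=\lambda^{-1/2}$ and $\psi=\psi_\ell$. In this section a *cell* is a square of a fixed grid of side $\ell$. For $0<\delta\le\ell$ define
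$$Th=-\nabla^2(h*1_B*\varphi_\delta),$$
where $\nabla^2$ is the Laplacian. The value $Th(z)$ depends only on $h$ within distance $1+\delta$ of $z$.

**Lemma 6.**

*(a) $\|Th\|_2^2\le C\delta^{-1}\|h\|_2^2$.*

*(b) We can write $T\psi=K_0+K_1$, where $K_0\ge0$ vanishes outside $D_{4\ell}$ and $K_0\ge1/(2\delta)$ on $D_\delta$. If a set $V$ has at most $A$ points in each cell, then $\sum_{y\in V}K_1(y-z)^2\le CA/(\delta\ell)$ for every $z$.*

*(c) Every finite measure $\nu\ge0$ satisfies $\|\nu*\psi^2\|_2^2\le C\ell\,\nu(\mathbb R^2)\big(\sum_I\nu(I)^2\big)^{1/2}$, where $I$ runs over the cells.*

*Proof.* (a) By (4), the Fourier multiplier of $T$ is bounded by $C|\xi|^{1/2}|\hat\varphi(\delta\xi)|\le C\delta^{-1/2}$.

(b) The function $1_B*1_B$ is radial. Its radial derivative is $-\sqrt{4-|z|^2}$ on $D_2$ and zero outside. Hence, as distributions,
$$G:=-\nabla^2(1_B*1_B)=\frac{4-2|z|^2}{|z|\sqrt{4-|z|^2}}\,1\{|z|<2\},$$
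and $T\psi=G*\varphi_\delta-G*\varphi_\delta*\varphi_\ell$. Let $K_0=(G*\varphi_\delta)1_{D_{4\ell}}$. Its properties follow from $G(z)\ge1/|z|$ on $D_{1/2}$.

The remainder $K_1$ is supported in $D_3$. We bound it in three regions.

- On $D_{4\ell}$, we have $|K_1|=|G*\varphi_\ell*\varphi_\delta|\le C/\ell$.
- Within $4\ell$ of the circle $|z|=2$, we have $|K_1|\le C\delta^{-1/2}$.
- Elsewhere, $|K_1(z)|$ is at most $\ell$ times the supremum of $|\nabla G|$ within distance $2\ell$ of $z$.

In all cases $|K_1|\le C(\ell/\delta)^{1/2}H$, where
$$H(z)=\ell(\ell+|z|)^{-2}+\ell\big(\ell+\big||z|-2\big|\big)^{-3/2}.$$
The function $H$ varies by a bounded factor on any square of side $\ell$, and $\int_{D_4}H^2\le C$. So the sum is at most $CA(\ell/\delta)\ell^{-2}$.

(c) We have $\psi^2\le C\ell\,\gamma*\varphi_{4\ell}$. Put $f=\nu*\varphi_{4\ell}$. By (4),
$$\|\nu*\psi^2\|_2^2\le C\ell^2\int|\hat f(\xi)|^2|\xi|^{-1}d\xi\le C\ell^2\|f\|_1\|f\|_2,$$
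where the last step splits the integral at $|\xi|=\|f\|_2/\|f\|_1$. Finally, $\|f\|_2^2\le C\ell^{-2}\sum_I\nu(I)^2$. ∎

### 5.2 A lower bound for a single file

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $\lambda$, the following holds with probability at least $\frac12$. Every measure $w\ge0$ carried by $\Phi$ satisfies*
$$\int_{D_7}|w*1_B-1|\ge c\lambda^{-3/4}.$$

*Proof.* Let $A_0$ be a large absolute constant. The constants $C$ in this proof do not depend on it. Let $n=\Phi(D_6)$, and let $n_I=\Phi(I\cap D_6)$ for the cells $I$ meeting $D_6$. With probability at least $0.8$,
$$100\lambda\le n\le200\lambda,\qquad\sum_I8^{n_I}\le C\lambda.\tag{7}$$
A *level* is an integer $j\ge1$ with $m=n2^{-j}\ge\frac12$. At level $j$ put
$$A=A_0j,\quad q=\frac{A^2}m,\quad v=\frac1{A^2m},\quad J=\frac{500m}{A^2},\quad\delta=A^{-8}\ell,\quad\Lambda=A^{11}m^{-3/4}.$$
Let $\tau$ be truncation to $[-\Lambda,\Lambda]$. Write $\|g\|_y$ for the $L^2$ norm of $g$ on the disc of radius $\delta$ about $y$.

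A *sketch* at level $j$ is a measure $\tilde w$ on $\Phi\cap D_6$ with weights $qk_y$, where the $k_y$ are nonnegative integers of sum at most $J$. It determines
$$g=T\big(1_{D_4}\,\tau(\tilde w*\psi)\big),\qquad U=\{y\in\mathbb R^2:\|g\|_y\ge v/2\}.$$
The sketch is *successful* if $|U|\le m/(A\lambda)$ and $U$ contains at least $m/2$ points of $\Phi\cap D_6$ outside the support of $\tilde w$.

*Step 1: successful sketches are unlikely to exist.* Condition only on a value of $n$ in the range (7). Label the points of $\Phi\cap D_6$ so that they are independent and uniform. At level $j$, the number of vectors $(k_y)$ is at most
$$\big(e(1+n/J)\big)^J\le\exp(CAJ)\le e^m.$$
For a fixed vector, $U$ depends only on the positions of the points with $k_y>0$. If $|U|\le m/(A\lambda)$, the number of other points in $U$ is conditionally binomial with mean at most $2m/A$. It reaches $m/2$ with probability at most $(4e/A)^{m/2}$.

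A successful sketch therefore exists with probability at most $\sum_j(4e^3/A_0)^{m/2}$. The values of $m$ form a geometric sequence bounded below by $\frac12$, so this sum is at most $0.1$ for large $A_0$.

It remains to construct a successful sketch when (7) holds and some $w$ has
$$\eta:=\int_{D_7}|w*1_B-1|<c\lambda^{-3/4}.$$
Choose $c$ so small that $c\le200^{-1/4}(A_0j)^{-25}2^{j/4}$ for all $j\ge1$. Then at every level
$$\eta\le A^{-25}\ell m^{-1/4}.\tag{8}$$
Integrating $w*1_B$ over $D_7$ and over $D_1$ gives $w(D_6)\le50$ and $w(D_2)\ge\frac12$. Restrict $w$ to $D_6$. This does not change $w*1_B$ on $D_5$, so
$$\int_{D_4}|w*\psi|\le2\eta.\tag{9}$$

*Step 2: choice of the level.* Rank the points in $D_2$ by decreasing weight. Since $\sum_j1/(4j^2)<\frac12$, there is a level $j$ at which the ranks in $(m,2m]$ carry mass at least $1/(4j^2)$. More than $m$ points of $D_2$ then have weight at least $1/(8j^2m)\ge v$. By (7),
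$$\sum_{I:\,n_I>A}n_I^2\le C2^{-A}\lambda\le m/4.\tag{10}$$
Let $V$ be the set of points in $D_2$ that have weight at least $v$ and lie in cells with $n_I\le A$. It has at least $3m/4$ elements.

*Step 3: random rounding.* Round each $w(y)$ independently up or down to a multiple $\tilde w(y)$ of $q$, preserving its mean. Put $\zeta=\tilde w-w$, $X=\zeta*\psi$ and $\nu(y)=\min\{w(y),q\}$. The variables $\zeta(y)$ are independent and centred, with $|\zeta(y)|\le q$ and variance at most $q\nu(y)$. Therefore, pointwise,
$$\mathbb EX^2\le q\,\nu*\psi^2,\qquad\mathbb EX^4\le3q^2(\nu*\psi^2)^2+q^3\,\nu*\psi^2 .$$
We have $\int\nu*\psi^2\le C\ell$. By (10),
$$\sum_I\nu(I)^2\le50qA+q^2m\le CA^4/m,$$
so Lemma 6(c) gives $\|\nu*\psi^2\|_2^2\le CA^2\ell m^{-1/2}$. Lemma 6(b) gives
$$\mathbb E\sum_{y\in V}\|\zeta*K_1\|_y^2\le50q\cdot\pi\delta^2\cdot\frac{CA}{\delta\ell}\le\frac{C}{A^5m}.$$
Finally, the mean total mass of $\tilde w$ is at most $50=qJ/10$. By Markov's inequality, some outcome $\tilde w$ is a sketch and satisfies
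$$\|X\|_2^2\le\frac{CA^2\ell}m,\qquad\|X\|_4^4\le\frac{CA^6\ell}{m^{5/2}},\qquad\sum_{y\in V}\|\zeta*K_1\|_y^2\le\frac C{A^5m}.\tag{11}$$
Fix such an outcome.

*Step 4: the sketch nearly determines $X$.* Put $h=1_{D_4}(\tau(\tilde w*\psi)-X)$. We have $\tilde w*\psi=X+w*\psi$, and
$$|\tau(X+w*\psi)-\tau(X)|^2\le2\Lambda|w*\psi|,\qquad|\tau(X)-X|\le X^2/\Lambda.$$
By (8), (9) and (11),
$$\|h\|_2^2\le8\Lambda\eta+2\Lambda^{-2}\|X\|_4^4\le CA^{-14}\ell/m.$$
The discs of radius $\delta$ about the points of $V$ overlap at most $CA$ times. Lemma 6(a) therefore gives
$$\sum_{y\in V}\|Th\|_y^2\le CA\delta^{-1}\|h\|_2^2\le\frac C{A^5m}.\tag{12}$$
On these discs $T(1_{D_4}X)=TX$, so there
$$g=\zeta*K_0+\zeta*K_1+Th.\tag{13}$$

*Step 5: the sketch is successful.* Remove from $V$ the points at which $\|\zeta*K_1\|_y$ or $\|Th\|_y$ exceeds $v/8$. By (11) and (12), there are at most $Cm/A$ of them. Remove also the points within $5\ell$ of the support of $\tilde w$. There are at most $CAJ\le Cm/A$ of these. At least $m/2$ points remain.

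Let $y$ be a remaining point, and let $|z-y|\le\delta$. Within distance $4\ell$ of $z$ we have $\zeta=-w$. Since $K_0\ge0$,
$$\zeta*K_0(z)\le-w(y)K_0(z-y)\le-\frac v{2\delta}.$$
By (13), $\|g\|_y\ge\sqrt\pi\,v/2-v/4\ge v/2$. Thus all remaining points lie in $U$.

It remains to bound the area of $U$. We have $g=T(1_{D_4}X+h)$ and $\int\|g\|_y^2\,dy=\pi\delta^2\|g\|_2^2$. Hence
$$|U|\le\frac{4\pi\delta^2}{v^2}\|g\|_2^2\le\frac{C\delta}{v^2}\big(\|X\|_2^2+\|h\|_2^2\big)\le\frac{Cm}{A^2\lambda}\le\frac m{A\lambda}.$$
The sketch is successful. The theorem therefore holds on an event of probability at least $0.7$. ∎

### 5.3 Order of the optimal solution

**Theorem 4.** *For every $N$ we have $\Gamma_{\rm avg}\ge cx^{-3/4}$. If $N\ge x^2$, then $\Gamma_{\rm avg}\le Cx^{-3/4}$.*

*Proof.* By Lemma 1 and (2), some file has $\mathbb E|F_i(0)-1|\le C\Gamma$. By stationarity and Theorem 3,
$$49\pi\,\mathbb E|F_i(0)-1|=\mathbb E\int_{D_7}|F_i-1|\ge c\lambda^{-3/4}.$$
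This proves the lower bound. For the upper bound, use the unrounded version of Lemma 3 with $\varepsilon=\beta=1$. Every grid square stores at most $\kappa\lambda$ files' worth of chunks, so (1) holds. The lemma gives $\Gamma\le C\lambda^{-3/4}$. ∎

Theorems 2 and 4 together answer the question of the introduction.

**Corollary 1.** *Under Assumptions 1 and 2, if $N\ge x^2$, then $\Gamma_{\rm cache}/\Gamma_{\rm avg}=\Theta(x^{3/20})$.*

## 6 Discussion

For Zipf popularities and finely divided files, knowing the positions of the caches improves the rate at which the network approaches a pooled cache. Relaxing the per cache constraint improves it again. Both optimal rates are attained by placements that use only a shared grid and the positions of caches within a bounded number of connection radii. The lower bounds allow knowledge of the entire network.

Under per cache constraints, our placement codes the popular files and replicates the marginal ones whole. This is done even though all files could be coded.

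The results are asymptotic. We have not estimated the constants, so they do not predict the size of the gains at moderate density. The condition $N\ge x^2$ is used only to round shares to whole chunks, and the least $N$ that gives each rate remains to be found. The lower bounds rely on Assumption 1 and do not cover codes that mix different files.
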